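\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calT}{{\mathcal T}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Queue-Based Random-Access Algorithms: \\ Instability Caused by a Single Aggressive Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queue-based random-access algorithms achieve maximum stability when the back-off probabilities of all nodes decay slowly enough with the backlog. They can be unstable near capacity when all nodes are aggressive. We ask what happens when only one node is aggressive. The other nodes share a rule whose back-off probability is slowly varying and decreases to zero, and whose activation rate tends to one. This class contains the rules of Shah \& Shin and of Ghaderi \& Srikant.

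We first exhibit a six-node network in which one node that holds the medium until it is empty causes transience at certain loads below capacity. We then construct, for every $\gamma>0$, networks with an arbitrarily large number $N$ of nodes in which a single node causes transience at load $O_\gamma(1/N)$. That node has $2\lceil 1/\gamma\rceil$ neighbors, any back-off probability $O(x^{-\gamma})$ at backlog~$x$, an activation rate bounded away from zero, and any sufficiently small positive arrival rate. The order $1/N$ is optimal, since all loads below $1/N$ are stable. With positive probability, the neighbors of the aggressive node receive zero throughput, while its own long-run queue length distribution is that of an isolated node.
\end{abstract}

\section{Introduction}

In a wireless network without a central scheduler, each node decides for itself when to seize the medium and how long to keep it. Carrier sensing prevents interfering nodes from transmitting together, and random back-off periods give each of them a turn. With suitably adapted parameters, such schemes can support any traffic that a central scheduler can \cite{JW10,RSS09}. In the queue-based versions, a node with $x$ packets backs off after a transmission with a probability $g(x)$ that decreases in~$x$. Shah \& Shin~\cite{SS12} and Ghaderi \& Srikant~\cite{GS10} obtained maximum-stability guarantees on arbitrary interference graphs for functions $g$ that decay more slowly than every power of~$x$.

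Slow decay is costly in terms of delay, which makes it tempting to hold the medium longer. The extreme choice is the random-capture scheme of Feuillet {\em et al.}~\cite{FPR10}, where a node backs off only when it is empty. Ghaderi, Borst \& Whiting~\cite{GBW14} showed that such choices can forfeit maximum stability. Their six-node broken-diamond network is transient at loads close to one when every node has $g(x)={\rm o}(x^{-\gamma})$ with $\gamma>1$. They also outlined an extension to smaller $\gamma$ by duplicating nodes. Subsequent work has developed scaling limits for polynomial rates \cite{CBMSW21,Castiel20}.

In these results either all nodes are cautious or all are aggressive. The temptation, however, is felt by individual nodes, and no authority keeps them in line. This raises the question studied here: \emph{does the stability guarantee survive when one node is aggressive and all the others comply?}

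One might expect that it does, at least if that node has little traffic. A node with traffic intensity $\lambda_0$ occupies the medium for at most a fraction $\lambda_0$ of the time, whatever its rule. This separates our question from the literature on selfish back-off, such as~\cite{CGAH05}, where a heavily backlogged cheater takes bandwidth from the others. Closer in spirit is the work of Markakis {\em et al.}~\cite{MMT11}, where one heavy-tailed flow causes infinite mean delays for other flows under max-weight scheduling. There, however, the network remains stable.

We show that the guarantee does not survive. Throughout, the compliant nodes use any common rule with a slowly varying back-off probability that decreases to zero and an activation rate that tends to one. Theorem~\ref{thm:pentagon} concerns a six-node network with one random-capture node. For every $\lambda_0\in(0,1)$, it gives an open set of arrival rates at the other nodes for which the load is below one and the network is transient.

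Theorem~\ref{thm:main} shows how large the damage can be. For every $\gamma>0$ it gives arbitrarily large $N$-node networks that are transient at load $O_\gamma(1/N)$. The single aggressive node has bounded degree, a back-off probability $O(x^{-\gamma})$, an activation rate bounded away from zero, and any sufficiently small positive arrival rate. Load $1/N$ can be carried by serving one node at a time, and Proposition~\ref{prop:low} shows that all smaller loads are indeed stable. So in the worst case one node cancels the entire gain from spatial reuse, up to a constant factor. Moreover, on the trajectories that we construct, the aggressive node fares as if it had no neighbors.

The instability in~\cite{GBW14} arises from queues that oscillate on the fluid scale. Ours is driven by a queue that is invisible on that scale. By filling and draining, it breaks the reversibility of the activity process, much as external forcing drives a thermal ratchet~\cite{Magnasco93}. We design graphs in which this ratchet dismantles a large schedule one node at a time. We borrow the duplication of nodes from~\cite{GBW14}, and a drift argument from Hajek~\cite{Hajek82}. For the six-node network we use Poisson's equation, as is done for related averaging problems in~\cite{CBMSW21}, and a semialgebraic argument in the manner of Bewley \& Kohlberg~\cite{BK76}.

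Section~\ref{sec:model} specifies the model, and Section~\ref{sec:qual} explains the mechanism informally. Section~\ref{sec:reduced} develops the common tools. These are applied to the six-node network in Section~\ref{sec:pentagon} and to the large networks in Section~\ref{sec:ratchet}. Section~\ref{sec:conc} discusses limitations and open questions. Proofs not given in the main text are in the appendices.

\section{Model description}
\label{sec:model}

\textit{Interference graph and traffic}

We use the model of~\cite{GBW14}. The interference graph $G=(V,E)$ has $N$ nodes, one of which is labeled~0. Let $S\subseteq\{0,1\}^V$ consist of the incidence vectors of the independent sets, and let $\calC={\rm conv}(S)$ be the capacity region. Packets reach node~$i$ according to a Poisson process of rate $\lambda_i\in(0,1)$, and transmission times are exponential with unit mean. The \emph{load} is
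\[
\rho(\lambda)=\min\{\rho>0:\lambda\in\rho\,\calC\}.
\]
We write $U(t)\in S$ for the activity state and $X_i(t)$ for the number of packets at node~$i$. Further, $X_{\max}=\max_iX_i$ and $\|X\|=\sum_iX_i$. A node is \emph{free} when none of its neighbors is active.

\medskip
\textit{Tame and aggressive nodes}

An inactive, free and non-empty node~$i$ activates at rate $f_i\le1$. When it completes a transmission, it releases the medium with probability $g_i$, and otherwise starts the next one. An empty node has $f_i=0$, and a node sending its last packet has $g_i=1$. Apart from these two conventions, the rates are as follows.

\begin{definition}
\label{def:tame}
A \emph{tame rule} consists of functions $f,g:[0,\infty)\to(0,1]$ and $b:[0,\infty)\to[0,\infty)$, with $g$ non-increasing and $b$ non-decreasing, such that as $x\to\infty$,
\[
f(x)\to1,\qquad g(x)\to0,\qquad g(2x)/g(x)\to1,\qquad b(x)/x\to0.
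\]
Node~$j$ follows the rule if $f_j=f(\tilde X_j)$ and $g_j=g(\tilde X_j)$, where $\tilde X_j=\max\{X_j,b(X_{\max})\}$.
\end{definition}

By monotonicity, $g(ax)/g(x)\to1$ uniformly for $a$ in compact subsets of $(0,\infty)$, and $1/g(x)=x^{{\rm o}(1)}$. The choice $b\equiv0$ gives a purely local rule. The rules in \cite{GS10,SS12} have $g=1-f=1/(1+{\rm e}^w)$ for an increasing, unbounded weight function~$w$. In~\cite{SS12}, $w(x)=\log\log(x+{\rm e})$ and $w(b(x))=\sqrt{w(x)}$. In~\cite{GS10}, $w(x)=\log(1+x)/y(x)$ with $y(x)\uparrow\infty$, and $w(b(x))$ is a small multiple of $w(x)$. Both rules are tame, because $w(2x)-w(x)\to0$.

\begin{definition}
Node~0 is \emph{$\gamma$-aggressive}, with $\gamma>0$, if its rates are functions $f_0(X_0)$ and $g_0(X_0)$ satisfying $\inf_{x\ge1}f_0(x)>0$ and $g_0(x)=O(x^{-\gamma})$. It uses \emph{random capture} if $f_0(x)=1$ for $x\ge1$ and $g_0(x)=0$ for $x\ge2$.
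\end{definition}

In all that follows, node~0 is $\gamma$-aggressive for some $\gamma>0$, and the other nodes follow one common tame rule.

\medskip
\textit{Stability}

The process $(U,X)$ is an irreducible Markov process on the states with $X\ge U$. We call the network stable if this process is positive recurrent. The next proposition, proved in Appendix~D, is our benchmark.

\begin{proposition}
\label{prop:low}
On any graph, the network is stable if $\sum_i\lambda_i<1$, and in particular if $\rho(\lambda)<1/N$. The mean time to reach the empty state is then at most a constant times $1+\|X(0)\|$.
\end{proposition}

This applies in particular to node~0 \emph{in isolation}, that is, on the one-node graph. We denote the stationary distribution of $(U_0,X_0)$ in that case by $\hat\pi$.

\section{Qualitative discussion of the mechanism}
\label{sec:qual}

This section only provides intuition, and none of the proofs depends on it.

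Suppose that the tame queues are large and of the same order. They then have nearly the same release probability $1/r$, which hardly changes over times polynomial in~$r$. Without node~0, the activity process is approximately reversible, with weight $r^m$ for a schedule of size~$m$. To replace two active nodes by one common neighbor, both must be in back-off at once, which happens at a rate of order $r^{-2}$. The opposite move has a rate of order $r^{-1}$. This imbalance is what makes the algorithm select large schedules.

Now let one of the two nodes be adjacent to node~0, which uses random capture. That neighbor holds the medium for a time of order~$r$, during which node~0 collects of order $\lambda_0r$ packets. When the neighbor releases, node~0 may take over and shut it out for a time of order $\lambda_0r$. The second node can release at any moment in this period. The harmful move therefore has a rate of order $\lambda_0/r$ instead of $r^{-2}$. Afterwards node~0 drains and becomes a weak competitor again. The gain of a factor $\lambda_0r$ is unbounded as the tame queues grow, however small $\lambda_0$ is.

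In the six-node network, this makes one inefficient schedule occur for a non-vanishing fraction of the time. In the large networks the move is repeated, while auxiliary nodes keep the displaced nodes from returning. A schedule of any size is then dismantled in a time of order~$r$. Small schedules that avoid the neighborhood of node~0 are unaffected, so they last much longer and take up nearly all the time.

For $\gamma<1$ we replace each auxiliary node by $d\ge1/\gamma$ copies. Node~0 then waits for a time of order $r^d$, and holds the medium for a time of order at least $r^{d\gamma}\ge r$, as required.

\section{The activity process at large queue lengths}
\label{sec:reduced}

\subsection{Reduced processes}

Give each node~$i$ three independent Poisson clocks: an arrival clock of rate $\lambda_i$, and activation and completion clocks of rate~1. Ticks of the last two carry independent uniform marks in $[0,1]$. A free, inactive node activates at an activation tick with mark at most $f_i$. An active node completes a packet at each completion tick, and releases if the mark is at most $g_i$. This constructs $(U,X)$. We now retain from the tame queues only the bounds that they impose on the thresholds $f_j$ and $g_j$.

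\begin{definition}
Let $r\ge2$, $\eta\in[0,1/2]$ and $H\subseteq V\setminus\{0\}$. An \emph{$(r,\eta,H)$-process} is a process $Z=(U,X_0)$ driven by the clocks, in which node~0 follows its own rule and the other nodes use predictable thresholds $f_j(t),g_j(t)\in[0,1]$ with
\[
g_j(t)\ge\frac1{2r}\quad(j\ne0),\qquad\qquad f_j(t)\ge1-\eta,\quad |r g_j(t)-1|\le\eta\quad(j\in H).
\]
The nodes in $H$ are called \emph{heavy}.
\end{definition}

Predictability refers to any filtration $(\FF_t)$ for which the marked clocks are independent Poisson processes. The process $Z$ need not be Markov. But after a stopping time, and given the past, it is again an $(r,\eta,H)$-process. We use this throughout to multiply the probabilities of successive steps.

We always take $r$ sufficiently large. Positive constants $c,C$ may change from line to line, and may depend on the graph, $f_0$, $g_0$, $\lambda_0$ and any parameter shown as a subscript. They do not depend on $r$, $\eta$, $H$, the thresholds or the initial state. ``With constant probability'' means with probability at least such a constant.

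The total tick rate is at most $3N$. Hence, with constant probability, the very next tick comes within one time unit and produces any prescribed one of the following transitions:
\begin{itemize}
\item the activation of a free, inactive, heavy node;
\item the activation of node~0, if it is free, inactive and non-empty;
\item a completion at node~0, if it is active.
\end{itemize}
Likewise, with probability at least $c/r$, it produces the release of a prescribed active node $j\ne0$. We call this \emph{forcing} the transition. Nothing else changes while transitions are being forced, and these constants do not depend on $\lambda_0$.

\subsection{Holding times of groups}

A set of nodes is \emph{on} if some member is active, and \emph{off} otherwise. A \emph{group} is an independent set of heavy nodes that all have the same neighbors.

The \emph{shadow} of a node $j\ne0$ is the process $Y_j$ that starts at $U_j(0)$, is set to~1 at activation ticks of~$j$ with mark at most $1/2$, and is set to~0 at completion ticks of~$j$ with mark at most $2/r$. The shadows are independent two-state Markov chains. If $j$ is heavy, then $U_j\ge Y_j$ for as long as $j$ has remained free. A \emph{critical tick} of a set~$B$ is a completion tick of a member, with mark at most $2/r$, at which the shadows of all other members are zero.

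\begin{lemma}
\label{lem:group}
Let $B$ be a set of $m\ge1$ nodes other than~0, and let $a>0$. The following hold with constants that do not depend on $\lambda_0$.
\begin{itemize}
\item[(i)] On an event of probability at least $c_a$, determined by the clocks of~$B$, the set $B$ is off at some time in $[0,ar^m]$.
\item[(ii)] If $B$ is on at time~0, then with probability at least $c_a$ its shadows are never all zero at once during $[0,ar^m]$.
\item[(iii)] If all members are active at time~0, then the expected number of critical ticks in a Borel set $I\subseteq[0,\infty)$ is at most $C|I|r^{-m}$.
\end{itemize}
\end{lemma}

The members of a group are free while the group is on. So a group stays on under the event in~(ii), and the first time that it goes off is a critical tick.

Events determined by the clocks of disjoint sets of nodes are independent. This yields a maneuver that we call an \emph{exchange}. Suppose that two disjoint groups of size~$m$ are on. With constant probability, the first is still on when the second goes off for the first time, and this happens within time $r^m$. At that stopping time we force the activation of a prescribed node that is then free.

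\subsection{A criterion for transience}

Fix an integer $d\ge1$ and a family $\calH$ of non-empty subsets of $V\setminus\{0\}$, and write $\tau=r^d$. The \emph{drift condition} requires constants $a,K,c$ such that every $(r,\eta,H)$-process with $H\in\calH$ satisfies
\begin{equation}
\EE[X_0(a\tau)-X_0(0)]\le-c\tau\qquad\mbox{whenever } X_0(0)\ge K\tau.
\label{eq:drift}
\end{equation}

\begin{lemma}
\label{lem:tail}
Under the drift condition, there are constants $\theta,C>0$ such that all these processes satisfy $\EE\,{\rm e}^{\theta X_0(t)/\tau}\le C$ for $t\ge CX_0(0)$.
\end{lemma}

We will follow the network over the time intervals $[k^2,(k+1)^2]$. Put $r_k=1/g(k^2)$, so that $r_k\to\infty$ and $r_k=k^{{\rm o}(1)}$. Given a sequence $\eta_k\to0$, a \emph{$k$-window} is an $(r_k,\eta_k,H)$-process on $[0,2k+1]$ with $H\in\calH$ and $X_0(0)\le\sqrt k$. For a measure $p$ and a function~$h$ we write $p(h)=\int h\dd p$.

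\begin{lemma}
\label{lem:criterion}
Let $\mathcal A$ be a finite family of functions $h:S\to[-1,1]$, and let $\epsilon>0$. Suppose that the drift condition holds, and that:
\begin{itemize}
\item[(a)] for every sub-probability measure $p$ on~$S$ with $p(h)\le\epsilon$ for all $h\in\mathcal A$, some $H\in\calH$ satisfies $\lambda_j-p(u_j)\ge2\epsilon$ for all $j\in H$;
\item[(b)] for every sequence $\eta_k\to0$ and every $h\in\mathcal A$, we have $\EE\int_0^{2k+1}h(U(t))\dd t\le{\rm o}(k)$ uniformly over $k$-windows.
\end{itemize}
Then $(U,X)$ is transient. From every initial state, with positive probability,
\begin{equation}
\liminf_{t\to\infty}\frac{\|X(t)\|}t>0,\qquad\frac{X_0(t)}t\to0,\qquad\limsup_{t\to\infty}\frac1t\int_0^th(U(s))\dd s\le0\quad(h\in\mathcal A).
\label{eq:escape}
\end{equation}
\end{lemma}

Lemmas \ref{lem:group}--\ref{lem:criterion} are proved in Appendix~A. We also note that, by the strong law for martingales, almost surely
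\begin{equation}
\frac{X_i(t)}t=\lambda_i-\frac1t\int_0^tU_i(s)\dd s+{\rm o}(1),\qquad i\in V.
\label{eq:rate}
\end{equation}

\section{Instability results for the roofed pentagon}
\label{sec:pentagon}

The \emph{roofed pentagon} consists of a cycle through the nodes $1,2,3,4,5$, in that order, and node~0, which is adjacent to nodes 1 and~2. In this section node~0 uses random capture and $\lambda_0\in(0,1)$ is fixed. We take $d=1$ and $\calH=\{\{1,\dots,5\}\}$, and identify activity states with sets of active nodes.

Every maximal schedule of the pentagon alone has two nodes. The roof adds the maximal schedule $\{0,4\}$, which serves only one of the five.

\subsection{The frozen process}

The \emph{frozen process} is the Markov process $Z=(U,X_0)$ with $f_j=1$ and $g_j=1/r$ for $j=1,\dots,5$. Let $z_*=(\{3,5\},0)$, and let $\zeta_*$ be the hitting time of $z_*$. The next lemma is proved in Appendix~B.

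\begin{lemma}
\label{lem:frozen}
For the roofed pentagon:
\begin{itemize}
\item[(i)] The drift condition holds.
\item[(ii)] The frozen process satisfies $\EE_{(u,x)}\zeta_*\le C(r+x)$. In particular, it has a unique stationary distribution $\pi_r$.
\item[(iii)] Each of the activity states $\{1,3\}$, $\{2,5\}$, $\{3,5\}$ and $\{0,4\}$ has $\pi_r$-probability at least a constant $c_0>0$.
\item[(iv)] The throughputs $s_i(r)=\pi_r(u_i)$ converge to limits $s_i$ as $r\to\infty$.
\end{itemize}
\end{lemma}

In the actual network the release probabilities are only asymptotically equal, and they vary with time. We show that this does not affect the throughputs.

\begin{proposition}
\label{prop:average}
For $j=1,\dots,5$ and every sequence $\eta_k\to0$, uniformly over $k$-windows,
\[
\EE\int_0^{2k+1}(U_j(t)-s_j)\dd t={\rm o}(k).
\]
\end{proposition}

\begin{proof}
Write $r=r_k$, $\eta=\eta_k$ and $T=2k+1$. Lemma~\ref{lem:tail} gives $\EE X_0(t)\le Cr$ for $t\ge C\sqrt k$, while $\EE X_0(t)\le\sqrt k+t$ for all~$t$. Hence
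\begin{equation}
\EE X_0(T)\le Cr,\qquad\EE\int_0^T(r+X_0(t))\dd t\le Crk.
\label{eq:mean}
\end{equation}
Let $F_i$ be the indicator that node $i\ne0$ is free and inactive. The drift of $(r+X_0)U_i$ is at least $\frac12(r+X_0)F_i-\frac2r(r+X_0)-1$. So Dynkin's formula and~(\ref{eq:mean}) give
\begin{equation}
\EE\int_0^T(r+X_0(t))F_i(t)\dd t\le Ck.
\label{eq:free}
\end{equation}

Let $Q_r$ be the generator of the frozen process, and for that process define
\[
\psi(z)=\EE_z\int_0^{\zeta_*}(U_j(t)-s_j(r))\dd t.
\]
Then $Q_r\psi=s_j(r)-u_j$. This follows from first-step analysis away from $z_*$, and from the cycle formula for $\pi_r$ at $z_*$. By Lemma~\ref{lem:frozen}(ii), $|\psi(u,x)|\le C(r+x)$.

In a $k$-window the activation rates differ from the frozen ones by at most $\eta$, and the release rates by at most $\eta/r$. The drift of $\psi(Z)$ therefore differs from $Q_r\psi(Z)$ by at most
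\[
C\eta\,(r+X_0)\Big(\frac1r+\sum_{i=1}^5F_i\Big).
\]
Dynkin's formula, (\ref{eq:mean}) and (\ref{eq:free}) now yield
\[
\Big|\EE\int_0^T(U_j(t)-s_j(r))\dd t\Big|\le C(r+\sqrt k+\eta k)={\rm o}(k).
\]
Since $s_j(r_k)\to s_j$, the claim follows.
\end{proof}

\subsection{Transience below capacity}

\begin{theorem}
\label{thm:pentagon}
Consider the roofed pentagon, with node~0 using random capture. For every $\lambda_0\in(0,1)$ there exist $s_1,\dots,s_5\ge0$ and $\delta>0$ with the following property. If $s_j<\lambda_j<s_j+\delta$ for $j=1,\dots,5$, then $\rho(\lambda)<1$, and the network is transient for every tame rule. From every initial state, with positive probability,
\[
\frac{X_j(t)}t\to\lambda_j-s_j>0\qquad\mbox{for all } j=1,\dots,5.
\]
\end{theorem}

\begin{proof}
Take $s=(s_0,\dots,s_5)$ from Lemma~\ref{lem:frozen}. Note that $s_0=\lambda_0$, since the departure rate of node~0 under $\pi_r$ equals its arrival rate. Writing $e_B$ for the incidence vector of~$B$, we have
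\begin{align*}
e_{\{1,3\}}+e_{\{2,5\}}+e_{\{3,5\}}+e_{\{0,4\}}&=(1,1,1,2,1,2),\\
\tfrac35\big(e_{\{1,3\}}+e_{\{2,5\}}+e_{\{1,4\}}+e_{\{2,4\}}\big)+\tfrac85e_{\{0,3,5\}}&=\big(\tfrac85,\tfrac65,\tfrac65,\tfrac{11}5,\tfrac65,\tfrac{11}5\big).
\end{align*}
Both combinations have total weight~4, and the second exceeds the first by at least $1/5$ in every coordinate. By Lemma~\ref{lem:frozen}(iii), we may remove $c_0$ times the first combination from the law of $U$ under $\pi_r$, and insert $c_0$ times the second. Put $\delta=c_0/5$. Since $\calC$ is closed downwards in the positive orthant, $s(r)+\delta{\bf1}\in\calC$. Letting $r\to\infty$ gives $s+\delta{\bf1}\in\calC$. The vector $\lambda$ is strictly smaller in every coordinate, so $\rho(\lambda)<1$.

Apply Lemma~\ref{lem:criterion} with the functions $\pm(u_j-s_j)$, $j=1,\dots,5$, and $\epsilon=\frac13\min_{1\le j\le5}(\lambda_j-s_j)$. Condition~(a) holds because $p(u_j-s_j)\le\epsilon$ implies $p(u_j)\le s_j+\epsilon$. Condition~(b) is Proposition~\ref{prop:average}. The growth rates follow from (\ref{eq:escape}) and (\ref{eq:rate}).
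\end{proof}

\section{Instability results for ratchet networks}
\label{sec:ratchet}

\subsection{Description of the network}

Fix $\gamma>0$ and an integer $n\ge6$, and put
\[
d=\lceil1/\gamma\rceil,\qquad D=5d+2,\qquad L=nD.
\]
The \emph{ratchet network} $G_{n,d}$ consists of node~0 and two identical \emph{wings}. A wing contains a \emph{row} of single nodes $v_1,\dots,v_L$. It also contains $3L+1$ \emph{auxiliary} sets of $d$ nodes each: an \emph{anchor}~$A$, \emph{wedges} $W_1,\dots,W_L$, and \emph{pawls} $P_1,P_1',\dots,P_L,P_L'$.

Cut each row into $n$ blocks of $D$ nodes. The $i$-th blocks of the two rows together form the \emph{trap} $\calT_i$. To \emph{join} two sets means to insert all edges between them. The edges are the following, where the first four items apply within each wing.
\begin{enumerate}
\item The sets $A,W_1,\dots,W_L$ are pairwise joined.
\item The $2L$ pawls are pairwise joined.
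\item $W_l$ is joined to $v_l$, and to all pawls other than $P_l$ and $P_l'$.
\item $P_l$ is joined to $v_1,\dots,v_{l-1}$, and $P_l'$ is joined to $v_1,\dots,v_l$.
\item Two nodes in different wings are adjacent unless they lie in the same trap.
\item Node~0 is joined to the two anchors.
\end{enumerate}
Thus node~0 has degree $2d$, and $N=1+2d+2L(3d+1)\le60nd^2$. The rows and the traps are independent sets.

We choose the arrival rates
\begin{equation}
\lambda_j=\frac2n\ \mbox{ at row nodes},\qquad\lambda_j=\frac1{nN}\ \mbox{ at auxiliary nodes},\qquad\lambda_0\le\frac1{nN}.
\label{eq:rates}
\end{equation}
Each row can be served in a fraction $2/n$ of the time, and the remaining nodes one by one in a fraction at most $1/n$. Hence $\rho(\lambda)\le5/n$.

An activity state is \emph{trapped} if its active nodes other than~0, if any, all lie in one trap. By item~5, a state with active nodes in both wings is trapped. A trapped state serves at most $2D$ row nodes, whereas the rows receive packets at total rate $4D$.

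We let $\calH$ consist of the $n$ sets formed by all auxiliary nodes together with one trap. The auxiliary sets are then groups of size~$d$, and $\tau=r^d$ is their time scale. Row nodes outside the heavy trap may have short or empty queues.

\subsection{Dynamics of the ratchet}

A wing is in \emph{position} $(P,B)$ if the pawl $P$ and the anchor or wedge $B$ are both on. All other auxiliary sets, and the whole other wing, are then off. One turn of the ratchet is the sequence
\[
(P_l',W_l)\to(P_l',A)\to(P_{l+1},A)\to(P_{l+1},W_{l+1})\to(P_{l+1}',W_{l+1}),
\]
which shuts out one more row node. The third move needs both $A$ and $v_{l+1}$ to be off, and is carried out by node~0. The next three lemmas concern $(r,\eta,H)$-processes with $H\in\calH$, and are proved in Appendix~C.

\begin{lemma}
\label{lem:push}
Let $\kappa\in(0,1]$. Suppose that a wing is in position $(P,A)$ with $P\in\{P_l,P_l'\}$, and that $X_0\ge\kappa\tau$. With probability at least $c_\kappa$, it reaches position $(P,W_l)$ within time $2\tau$. The constant does not depend on $\lambda_0$.
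\end{lemma}

\begin{lemma}
\label{lem:drift}
There is a $\lambda^*\in(0,1/(nN)]$, depending only on $n$, $d$, $f_0$ and $g_0$, such that the drift condition holds for every $\lambda_0\in(0,\lambda^*]$.
\end{lemma}

\begin{lemma}
\label{lem:turn}
Let $K>0$ and $l<L$. Suppose that a wing is in position $(P_l',W_l)$ and that $X_0\le K\tau$. With probability at least $c_K$, it reaches position $(P_{l+1}',W_{l+1})$ within time $C_K\tau$, with $X_0\le C_K\tau$.
\end{lemma}

A turn thus costs only a constant factor in probability. As a result, the powers of $r$ in the next proof do not depend on the length of the rows.

\begin{proposition}
\label{prop:trap}
Let $\lambda_0\in(0,\lambda^*]$. Uniformly over $k$-windows, the expected time spent in states that are not trapped is ${\rm o}(k)$.
\end{proposition}

\begin{proof}
Fix $K>0$, and call a state \emph{exposed} if it is not trapped and $X_0\le K\tau$. We claim that, starting from an exposed state,
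\begin{equation}
\PP\big\{\mbox{for some }\zeta\le C_K\tau\mbox{ the state is trapped throughout }[\zeta,\zeta+r^D]\big\}\ge c_Kr^{-4d-1}.
\label{eq:fall}
\end{equation}

In an exposed state, the active nodes other than~0 lie in one wing. By items 1 and~2, at most $2d$ of them are auxiliary. Force the release of these, and of $v_1$ if it is active. Then force the activation of a member of $P_1'$ and a member of $W_1$. This leads to position $(P_1',W_1)$ with probability at least $cr^{-2d-1}$, and leaves $X_0$ unchanged.

Now apply Lemma~\ref{lem:turn} $L-1$ times. With probability at least $c_K$, position $(P_L',W_L)$ is reached within time $C_K\tau$. The whole row is then off, so at most $2d$ nodes other than~0 are active. Force their release, and then the activation of all members of the heavy trap. This has probability at least $cr^{-2d}$.

As long as both blocks of the trap are on, the state is trapped and all members of the trap are free. Their activity then dominates their shadows. By Lemma~\ref{lem:group}(ii), applied to each block with $m=D$, both blocks stay on for a time $r^D$ with constant probability. This proves~(\ref{eq:fall}).

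Next consider a $k$-window, with $r=r_k$ and $T=2k+1$. Let $\sigma_1$ be the first time that the state is exposed. Let $\sigma_{i+1}$ be the first such time from $\sigma_i+C_K\tau$ onwards, with $C_K$ as in~(\ref{eq:fall}). If $J$ of these times lie in $[0,T]$, then the time spent in exposed states is at most $C_K\tau J$.

Continue the process beyond $T$ with thresholds $1$ and $1/r$. Whenever the event in~(\ref{eq:fall}) occurs after $\sigma_i$, we have $\sigma_{i+1}\ge\sigma_i+r^D$. So it occurs for at most $T/r^D+1$ indices $i\le J$. Taking expectations gives $c_Kr^{-4d-1}\EE J\le T/r^D+1$. Since $D=5d+2$, the expected time in exposed states is at most
\[
C_K\big(T/r+r^{5d+1}\big)={\rm o}(k).
\]
By Lemmas \ref{lem:tail} and~\ref{lem:drift}, the expected time with $X_0>K\tau$ is at most $C\sqrt k+CT{\rm e}^{-\theta K}$. Divide by~$k$, let $k\to\infty$, and then let $K\to\infty$.
\end{proof}

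\subsection{Transience at low load}

We now come to the main result.

\begin{theorem}
\label{thm:main}
Let $\gamma>0$, $d=\lceil1/\gamma\rceil$ and $n\ge6$. Consider the network $G_{n,d}$ with the arrival rates~(\ref{eq:rates}), so that
\[
\rho(\lambda)\le\frac5n\le\frac{300\,d^2}N.
\]
For every $\gamma$-aggressive rule at node~0 there is a $\lambda^*>0$ such that the network is transient for every $\lambda_0\in(0,\lambda^*]$ and every tame rule at the other nodes. Moreover, from every initial state, the following hold together with positive probability:
\begin{itemize}
\item[(i)] $\liminf_{t\to\infty}\|X(t)\|/t>0$;
\item[(ii)] every auxiliary node, and hence every neighbor of node~0, has long-run throughput zero;
\item[(iii)] the empirical distribution of $(U_0,X_0)$ over $[0,t]$ converges to $\hat\pi$, its stationary distribution in isolation.
\end{itemize}
\end{theorem}

\begin{proof}
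Apply Lemma~\ref{lem:criterion} with $\epsilon=1/(3nN)$ and a single function~$h$, the indicator of the states that are not trapped. The drift condition is Lemma~\ref{lem:drift}, and condition~(b) is Proposition~\ref{prop:trap}.

To verify~(a), let $p(h)\le\epsilon$. An auxiliary node~$j$ is inactive in trapped states, so $\lambda_j-p(u_j)\ge2\epsilon$. For each~$i$, consider the states whose active nodes other than~0 form a non-empty subset of $\calT_i$. These $n$ sets of states are disjoint, so one of them has mass at most $1/n$. The nodes of the corresponding trap satisfy
\[
\lambda_j-p(u_j)\ge\frac2n-\frac1n-\epsilon\ge2\epsilon.
\]
Thus the network is transient, and (\ref{eq:escape}) holds with positive probability. On that event, (i) and~(ii) are immediate.

It remains to deduce~(iii), almost surely on the same event. Let $\nu_t$ be the empirical distribution, and let $\hat Q$ be the generator of node~0 in isolation. Node~0 evolves according to $\hat Q$ except when an anchor is on, which is a vanishing fraction of the time. So the strong law for martingales gives $\nu_t(\hat Q\varphi)\to0$ for each bounded function~$\varphi$. We use this for the indicators of single states and for $\varphi=u_0$.

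Pass to any sequence of times along which $\nu_t$ converges pointwise, to $\nu$ say. The indicators give $\nu\hat Q=0$. Hence $\nu=\alpha\hat\pi$ with $\alpha\in[0,1]$, and we must show that $\alpha=1$. Since $g_0(x)\to0$, the choice $\varphi=u_0$ gives
\[
\lim\nu_t\big(f_0(x)(1-u_0)\big)=\lim\nu_t\big(g_0(x)u_0\big)=\nu\big(g_0(x)u_0\big)=\nu\big(f_0(x)(1-u_0)\big).
\]
As $\inf_{x\ge1}f_0(x)>0$, no mass escapes to infinity through inactive states. Therefore $\nu_t(1-u_0)\to\alpha\hat\pi(1-u_0)=\alpha(1-\lambda_0)$. On the other hand, $X_0(t)/t\to0$ and~(\ref{eq:rate}) give $\nu_t(1-u_0)\to1-\lambda_0$. So $\alpha=1$.
\end{proof}

\begin{remark}
The stability theorems in \cite{GS10,SS12} are stated for Bernoulli arrivals, unit-size packets, and nodes that may hold the medium while empty. Like~\cite{GBW14}, we have carried their rules over to a model with exponential variables, and we do not reprove those theorems in it.

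This difference is not the source of the instability. Suppose that the nodes $j\ne0$ follow the model and algorithm of~\cite{SS12} literally. Without node~0, the network is then positive Harris recurrent at every load below one \cite[Theorem~1]{SS12}. The activity of these nodes is still governed by predictable thresholds, and their queues enter our arguments only in the proof of Lemma~\ref{lem:criterion}. They change by at most one per time unit. Up to a bounded error, the balance equation~(\ref{eq:balance}) in that proof remains valid as a lower bound, and as an equality until the queue first empties. So once node~0 is added, the same proof gives linear growth with positive probability from the initial states used there.
\end{remark}

\section{Concluding remarks}
\label{sec:conc}

The stability guarantee of tame queue-based random access depends on the compliance of every node. For each fixed $\gamma$, Theorem~\ref{thm:main} and Proposition~\ref{prop:low} show that the load guaranteed in the presence of one $\gamma$-aggressive node can drop to order $1/N$, and no further. Limiting the traffic volume of that node offers no protection, since Theorem~\ref{thm:main} holds for all sufficiently small $\lambda_0>0$. Nor does its own long-run queue length distribution warn the node of the damage.

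The results are qualitative. The constants in the proofs are poor, and slowly varying rules need very long queues to make $r$ large, so a network started empty may take extremely long to escape. Also, the ratchet networks were designed for the purpose, and the rates $s_j$ in Theorem~\ref{thm:pentagon} are identified only as limits. It remains open which positions in a given graph can safely be occupied by an aggressive node, and whether some distributed rule keeps maximum stability against any single such node.

\appendices

\section{Proofs for the reduced process}

\subsection*{A.I. Proof of Lemma~\ref{lem:group}}

In a unit interval, with probability at least $cr^{-m}$, every member of $B$ has a completion tick with mark at most $1/(2r)$ and no activation tick. Then $B$ is off at the end of the interval. There are $\lfloor ar^m\rfloor$ independent trials, which gives~(i).

A shadow jumps up at rate $1/2$ and down at rate $2/r$. If it starts at~1, then at any given time it is zero with probability at most $4/r$. So the mean intensity of critical ticks is at most $m(2/r)(4/r)^{m-1}$, which gives~(iii).

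The shadows can become all zero only at a critical tick. By~(iii), if they all start at~1, they avoid this for a time $a_0r^m$ with probability at least $1/2$, for some constant $a_0>0$. From any non-zero state, with constant probability they all reach~1 within a time unit without any downward jump. Repeating these two steps $\lceil a/a_0\rceil$ times gives~(ii). \qed

\subsection*{A.II. Proof of Lemma~\ref{lem:tail}}

The argument is that of~\cite{Hajek82}. Put $\xi_i=X_0(ia\tau)/\tau$. The variation of $X_0/\tau$ over a period of length $a\tau$ is dominated by $1/\tau$ times a Poisson variable of mean $2a\tau$, independent of the past. Its exponential moments are bounded uniformly in $\tau\ge1$. So by~(\ref{eq:drift}) and Taylor's formula, on $\{\xi_i\ge K\}$,
\[
\EE\big[{\rm e}^{\theta(\xi_{i+1}-\xi_i)}\mid\FF_{ia\tau}\big]\le1-c\theta+C\theta^2=:\beta,
\]
and $\beta\in(0,1)$ for small $\theta>0$. It follows that $\EE\,{\rm e}^{\theta\xi_{i+1}}\le\beta\,\EE\,{\rm e}^{\theta\xi_i}+C$. Iterating, and bounding the variation over the last incomplete period, we obtain
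\[
\EE\,{\rm e}^{\theta X_0(t)/\tau}\le C\beta^{t/(a\tau)}{\rm e}^{\theta X_0(0)/\tau}+C.
\]
The right-hand side is bounded for $t\ge a\theta X_0(0)/\log(1/\beta)$. \qed

\subsection*{A.III. Proof of Lemma~\ref{lem:criterion}}

Put $t_k=k^2$. Start the network at a large time $t_{k_0}$, with $U=0$, $X_0=0$ and $X_j=\lceil\lambda_jt_{k_0}\rceil$ for $j\ne0$. By irreducibility, it suffices to show that~(\ref{eq:escape}) then has positive probability.

Define the sub-probability measure $p_t(h)=\frac1t\int_{t_{k_0}}^th(U(s))\dd s$. For $j\ne0$,
\begin{equation}
X_j(t)=\lceil\lambda_jt_{k_0}\rceil+\lambda_j(t-t_{k_0})-t\,p_t(u_j)+M_j(t),
\label{eq:balance}
\end{equation}
where $M_j$ is a martingale with $M_j(t_{k_0})=0$ whose variance grows at rate at most~2. Call an index $k\ge k_0$ \emph{good} if
\[
X_0(t_k)\le\sqrt k,\qquad p_{t_k}(h)\le\epsilon\quad(h\in\mathcal A),\qquad|M_j(t_k)|\le\epsilon t_k\quad(j\ne0).
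\]
The index $k_0$ is good. Let $k_*\le\infty$ be the first index that is not.

\emph{One interval.} Suppose that $k<k_*$. Condition~(a) with $p=0$ shows that $\epsilon<1/2$. By~(a) and~(\ref{eq:balance}), $X_{\max}(t_k)\le2t_k$, and some $H\in\calH$ has $X_j(t_k)\ge\epsilon t_k$ for all $j\in H$. During the next $12Nk$ ticks we therefore have $\tilde X_j\le3t_k$ for all $j\ne0$, and $X_j\ge\epsilon t_k/2$ for $j\in H$. By Definition~\ref{def:tame}, the thresholds are those of an $(r_k,\eta_k,H)$-process during these ticks, for a deterministic sequence $\eta_k\to0$ that does not depend on $k_0$.

After these ticks, replace the thresholds by $1$ and $1/r_k$. This produces a $k$-window. It coincides with the network on $[t_k,t_{k+1}]$ except with probability ${\rm e}^{-ck}$, because the mean number of ticks in that interval is at most $9Nk$.

Let $I_k(h)={\bf1}\{k<k_*\}\int_{t_k}^{t_{k+1}}h(U(s))\dd s$. Since $r_k^d=k^{{\rm o}(1)}$, Lemma~\ref{lem:tail} and condition~(b) give, on $\{k<k_*\}$,
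\begin{equation}
\PP\{X_0(t_{k+1})>\sqrt k\mid\FF_{t_k}\}\le k^{-2},\qquad\EE[I_k(h)\mid\FF_{t_k}]\le\delta_kk.
\label{eq:window}
\end{equation}
Here $\delta_k\downarrow0$ is deterministic and does not depend on $k_0$.

\emph{All intervals.} Let $\Delta_k$ denote either $I_k(h)-\EE[I_k(h)\mid\FF_{t_k}]$ or $M_j(t_{k+1})-M_j(t_k)$. In both cases $\EE\Delta_k^2\le Ck^2$. So the partial sums of $\sum_{i\ge k_0}\Delta_i/i^2$ form a martingale with second moments $O(1/k_0)$. Summation by parts gives
\[
\sup_k\frac1{k^2}\Big|\sum_{i=k_0}^{k-1}\Delta_i\Big|\le2\sup_k\Big|\sum_{i=k_0}^k\frac{\Delta_i}{i^2}\Big|.
\]
By Doob's inequality, this exceeds $\epsilon/2$ with probability $O(1/k_0)$. Also, $k^{-2}\sum_{i=k_0}^{k-1}\delta_ii\le\delta_{k_0}\le\epsilon/2$ for large $k_0$. Together with~(\ref{eq:window}), this yields $\PP\{k_*<\infty\}=O(1/k_0)$.

By martingale convergence and Kronecker's lemma, $k^{-2}\sum_{i<k}\Delta_i\to0$ almost surely. Hence on $\{k_*=\infty\}$ we have $\limsup_kp_{t_k}(h)\le0$, as well as $X_0(t_k)\le\sqrt k$ and $\|X(t_k)\|\ge\epsilon t_k$. Both the length of $[t_k,t_{k+1}]$ and the number of ticks in it are ${\rm o}(t_k)$ almost surely, so~(\ref{eq:escape}) follows. \qed

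\section{Proof of Lemma~\ref{lem:frozen}}

Each of the nodes $1,\dots,5$ is a group of size one. We also use that the number of ticks of a clock during a time of order~$r$ is within a factor two of its mean with probability $1-{\rm o}(1)$.

\subsection*{B.I. The drift condition}

At most one neighbor of node~0 is active at a time. If node~0 is inactive and non-empty, we can thus force its activation within two time units with probability at least $c/r$. So it activates after a mean time of at most $C_1r$, and then stays active until it is empty. If $X_0(0)\ge2ar$, it empties before time $ar$ with probability ${\rm o}(1)$. Hence
\[
\EE[X_0(ar)-X_0(0)]\le\big(-(1-\lambda_0)a+C_1+{\rm o}(1)\big)r.
\]
For large $a$ this is~(\ref{eq:drift}), with $K=2a$.

\subsection*{B.II. The hitting time of $z_*$}

We first show that from any state with $X_0\le Kr$, the state $z_*$ is reached within time $Cr$ with constant probability. Let $B$ be the set of active pentagon nodes. We steer $B$ to $\{3,5\}$ as follows.
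\begin{itemize}
\item If $B\subseteq\{3,5\}$, force the missing activations.
\item If $B$ is another pair, use the exchanges $\{1,4\}\to\{1,3\}\to\{3,5\}$ or $\{2,4\}\to\{2,5\}\to\{3,5\}$.
\item If $B=\{1\}$ or $B=\{2\}$, force the activation of node~4 to obtain a pair.
\item If $B=\{4\}$ and node~0 is inactive, force the activation of node~1.
\item If $B=\{4\}$ and node~0 is active, no node can activate until node 0 or~4 releases. By Lemma~\ref{lem:group}(i), this happens within time $r$ with constant probability. It leads to one of the previous cases.
\end{itemize}
These steps take a time of at most $4r$. So with constant probability we arrive at $B=\{3,5\}$ with $X_0\le(K+8)r$.

While nodes 3 and~5 stay on, node~0 evolves as in isolation. By Proposition~\ref{prop:low} and Markov's inequality, the isolated node empties within time $Cr$ with probability at least $1/2$. Independently, by Lemma~\ref{lem:group}(ii), nodes 3 and~5 stay on for that long with constant probability. This proves the assertion.

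By~(\ref{eq:drift}) and optional stopping, the mean time to reach $\{X_0\le Kr\}$ from $X_0=x$ is at most $Cx$. An attempt as above lasts at most $Cr$ and ends with $\EE X_0\le Cr$. So an attempt and the subsequent return to $\{X_0\le Kr\}$ take a mean time of at most $Cr$. Each attempt succeeds with constant probability, whence $\EE_{(u,x)}\zeta_*\le C(r+x)$. The frozen process is irreducible, and is therefore positive recurrent.

\subsection*{B.III. Four frequent schedules}

By Lemma~\ref{lem:tail} and Fatou's lemma, the mean of $X_0$ under $\pi_r$ is at most $Cr$. By part~(ii), the stationary process thus visits $z_*$ within time $Cr$ with probability at least $1/2$. It suffices to show that, from $z_*$, each of the four activity states is occupied for an expected time of at least $cr$ during $[0,Cr]$.

From $z_*$, node~0 evolves as in isolation until node 3 or~5 releases. Each of these nodes releases at rate $1/r$, independently of node~0. The isolated node, started empty, is active for an expected time of at most $\lambda_0r$ in $[0,r]$, because departures cannot outnumber arrivals. So the expected time in the activity state $\{3,5\}$, before time $r$ and before the first release by node 3 or~5, is at least ${\rm e}^{-2}(1-\lambda_0)r$.

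It follows that, with probability at least ${\rm e}^{-2}(1-\lambda_0)$, node~5 is the first of the two to release, and does so before time~$r$ while node~0 is inactive. Force the activation of node~1, and keep nodes 1 and~3 on for a time~$r$. This settles $\{1,3\}$, and $\{2,5\}$ is symmetric.

During that time, at least $\lambda_0r/2$ packets reach node~0 with probability $1-{\rm o}(1)$. Continue with the exchanges $\{1,3\}\to\{1,4\}\to\{0,4\}$. Over the next $\lambda_0r/4$ time units, with constant probability node~4 stays on and node~0 has fewer than $\lambda_0r/2$ completions. The activity state then remains $\{0,4\}$.

\subsection*{B.IV. Convergence of the throughputs}

The frozen process is a quasi-birth-and-death process with level $X_0$ and finitely many phases. From level~2 onwards, its upward, local and downward rate matrices $A_+,A_0,A_-$ do not depend on the level. All rates are affine in $1/r$.

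For such a process, when it is irreducible and positive recurrent, the matrix-geometric theorem~\cite{Neuts81} states that the stationary vectors of the levels satisfy $\pi^{(x)}=\pi^{(2)}R^{x-2}$ for $x\ge2$. Here $R$ is a non-negative matrix with spectral radius below one and $A_++RA_0+R^2A_-=0$.

Consider the following conditions on non-negative vectors $\pi^{(0)},\pi^{(1)},\pi^{(2)}$ and non-negative matrices $R,R'$:
\[
A_++RA_0+R^2A_-=0,\qquad(I-R)R'=I,\qquad\pi^{(0)}{\bf1}+\pi^{(1)}{\bf1}+\pi^{(2)}R'{\bf1}=1,
\]
together with the balance equations at levels 0, 1 and~2, in which $\pi^{(3)}=\pi^{(2)}R$. By the theorem, there is a solution for every large~$r$. Conversely, in any solution $R'=I+RR'$ dominates the partial sums of $\sum_iR^i$, so this series converges to $R'$. The solution then defines a stationary distribution, which must be $\pi_r$.

The throughput $s_i(r)$ is a polynomial in the entries of any solution. Its graph is therefore a projection of a semialgebraic set, and is semialgebraic by the Tarski--Seidenberg theorem~\cite{BCR98}. A semialgebraic function of one real variable is eventually monotone. Since $0\le s_i(r)\le1$, the limit exists. \qed

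\section{Proofs for the ratchet networks}

\subsection*{C.I. Proof of Lemma~\ref{lem:push}}

Perform an exchange in which $P$ stays on, $A$ goes off and node~0 activates. Node~0 is free at that moment, because $P$ blocks the other anchor. It has not been served in the meantime, so still $X_0\ge\kappa\tau$.

Since $d\gamma\ge1$, we have $g_0(x)\le C_\kappa/r$ for all $x\ge\kappa\tau/2$. Consider the following events over the next $\kappa r/4$ time units:
\begin{itemize}
\item the shadows of $P$ are never all zero;
\item the event of Lemma~\ref{lem:group}(i) occurs for $B=\{v_l\}$;
\item node~0 has at most $\kappa r/2$ completion ticks, none of them with mark at most $C_\kappa/r$.
\end{itemize}
The first two have constant probability, and the third has probability at least ${\rm e}^{-\kappa C_\kappa/4}-{\rm o}(1)$. They involve different clocks, so they are independent.

On their intersection, $P$ stays on. Because $r\le\tau$, we also have $X_0\ge\kappa\tau/2$ throughout, so node~0 stays active. At the first time that $v_l$ is inactive, the members of $W_l$ are free. Indeed, node~0 blocks $A$, and $P$ blocks the other wedges, the other pawls and the other wing. Force the activation of a member of $W_l$.

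The total time is at most $\tau+\kappa r/4+2\le2\tau$. None of the bounds involves $\lambda_0$. \qed

\subsection*{C.II. Proof of Lemma~\ref{lem:drift}}

The constants in this proof do not depend on $\lambda_0$. Let $X_0(0)\ge11\tau$. With probability $1-{\rm o}(1)$, node~0 has at most $10\tau$ completion ticks in $[0,5\tau]$, and then $X_0\ge\tau$ throughout that interval.

If no anchor is on during $[0,\tau]$, then node~0 is free for a time~$\tau$. Otherwise, stop at the first time that an anchor is on. If no pawl of that wing is on, the members of $P_1$ are free, and we force the activation of one of them. The wing is now in a position $(P,A)$. Apply Lemma~\ref{lem:push} with $\kappa=1$, and then keep the resulting wedge on for a time~$\tau$. The wedge blocks both anchors, and all this is completed by time $5\tau$.

So with probability at least some $c_1>0$, node~0 is free and non-empty for a time of at least $\tau$ within $[0,5\tau]$.

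Let $\mu$ be the expected time that node~0 is active in $[0,5\tau]$, which equals its expected number of departures. Its expected number of activations is at most $1+\mu$. Hence the expected time that it is free, non-empty and inactive is at most $(1+\mu)/\inf_{x\ge1}f_0(x)$. We conclude that
\[
c_1\tau\le\mu+\frac{1+\mu}{\inf_{x\ge1}f_0(x)},
\]
so that $\mu\ge c_2\tau$ for some $c_2>0$. For $\lambda_0\le\lambda^*:=\min\{c_2/10,1/(nN)\}$ this gives
\[
\EE[X_0(5\tau)-X_0(0)]=5\lambda_0\tau-\mu\le-c_2\tau/2,
\]
which is~(\ref{eq:drift}). \qed

\subsection*{C.III. Proof of Lemma~\ref{lem:turn}}

We describe six steps. Each succeeds with probability at least $c_K$ and takes a time of at most $C_K\tau$.

\emph{Step 1: node~0 drains.} While $W_l$ is on, node~0 evolves as in isolation. By Proposition~\ref{prop:low}, the isolated node empties within time $C_K\tau$ with probability at least $1/2$. Independently, $P_l'$ and $W_l$ stay on for that long with probability at least $c_K$. Stop when $X_0=0$, and force the activation of all inactive members of $W_l$.

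\emph{Step 2: the anchor replaces the wedge.} We need $W_l$ to go off at a moment when $X_0$ is bounded. Restart time at~0, and let $\hat X$ be the queue of an isolated copy of node~0, driven by the same clocks and started empty. Then $X_0=\hat X$ until $W_l$ first goes off. By stationarity of $\hat\pi$, for all $t$ and~$y$,
\[
\PP\{\hat X(t)>y\}\le\epsilon_y:=\hat\pi\{x>y\}/\hat\pi\{x=0\},
\]
and $\epsilon_y\to0$ as $y\to\infty$.

The set $I=\{t\le\tau:\hat X(t)>y\}$ is independent of the clocks of $W_l$, and $\EE|I|\le\epsilon_y\tau$. By Lemma~\ref{lem:group}(iii), it contains a critical tick of $W_l$ with probability at most $C\epsilon_y$. Fix $y$ so large that this is less than half the constant in Lemma~\ref{lem:group}(i) for $a=1$. With constant probability, the event in that part of the lemma then occurs for $W_l$, and $I$ contains no critical tick. Independently, the shadows of $P_l'$ are never all zero in $[0,\tau]$ with constant probability.

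On these events, $W_l$ first goes off by time~$\tau$, with $X_0\le y$ and with $P_l'$ on. Force completions at node~0 until it is inactive, which takes at most $y$ of them. The members of $A$ are now free. Force the activation of one of them, to reach position $(P_l',A)$.

\emph{Step 3: the pawl advances.} Exchange $P_l'$ for $P_{l+1}$ while $A$ stays on. When $P_l'$ goes off, the members of $P_{l+1}$ are free. Indeed, $v_1,\dots,v_l$ and the other pawls were blocked by $P_l'$ until that moment, and $A$ blocks the wedges and the other wing.

\emph{Step 4: node~0 fills.} Keep $P_{l+1}$ and $A$ on for a time~$\tau$. With probability $1-{\rm o}(1)$, at least $\lambda_0\tau/2$ packets reach node~0, which is blocked.

\emph{Step 5: the next wedge enters.} Lemma~\ref{lem:push} with $\kappa=\lambda_0/2$ leads to position $(P_{l+1},W_{l+1})$.

\emph{Step 6: the pawl closes.} Exchange $P_{l+1}$ for $P_{l+1}'$ while $W_{l+1}$ stays on. When $P_{l+1}$ goes off, the members of $P_{l+1}'$ are free. Indeed, $v_1,\dots,v_l$ and the other pawls were blocked by $P_{l+1}$, and $W_{l+1}$ blocks $v_{l+1}$, the other wedges and the other wing.

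Finally, with probability $1-{\rm o}(1)$, at most $2C_K\tau$ packets reach node~0 within a time $C_K\tau$. After enlarging $C_K$, this gives the bound on $X_0$. \qed

\section{Proof of Proposition~\ref{prop:low}}

Since $\lambda_i\le\rho(\lambda)$ for all~$i$, the condition $\rho(\lambda)<1/N$ implies $\sum_i\lambda_i<1$.

Fix $T>0$, and let $j$ be a node with the longest queue at time~0, of length~$x$. Let $\zeta$ be the first time that $X_j\le x/2$. Then $\PP\{\zeta\le T\}\to0$ as $x\to\infty$. For large~$x$, and before time $\zeta$, node~$j$ activates at rate at least some fixed $c>0$ whenever the whole network is inactive. Its release rate before $\zeta$ is ${\rm o}(1)$.

Activations of node~$j$ outnumber its releases by at most one. So the expected time in $[0,T]$ during which no node is active is at most $1/c+{\rm o}(1)$. At all other times packets depart at rate at least one. Therefore
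\[
\EE\|X(T)\|-\|X(0)\|\le-\Big(1-\sum_i\lambda_i\Big)T+\frac1c+{\rm o}(1).
\]
For large $T$, the right-hand side is at most $-1$ outside a finite set of states. Foster's criterion gives positive recurrence, and optional stopping shows that the finite set is reached in mean time at most $T\|X(0)\|$. From that set, the empty state is reached in bounded mean time. \qed

\end{document}
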